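# No Regret under Initial Regret Reduction via One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Initial regret reduction (IRR) shrinks the first positive regret seen by Regret Matching+ (RM+) or by its predictive version (PRM+). Its main guarantee is that the regret stays below $G\sqrt{|\mathcal A|T}+G$ and $\sqrt3\,G\sqrt{|\mathcal A|T}+G$, respectively. The existing proof first compares the regret with the algorithm's accumulator and then bounds the accumulator. We prove the same guarantee, with the same constants, without either stage. We track the squared distance from the accumulator to the positive part of the final regret vector. One inequality, summed once, then bounds the regret of both algorithms. The same inequality and a sequence-form identity give the $O(1/\sqrt T)$ rate in extensive-form games. All proofs are self-contained.

## 1 Introduction

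Counterfactual regret minimization (CFR) solves a two-player zero-sum game by placing a regret minimizer at every information set (Zinkevich et al., 2007). Common choices are RM+ (Tammelin, 2014) and PRM+ (Farina et al., 2021). Anonymous (n.d.), hereafter *the IRR paper*, modifies both by scaling down one regret vector. Its main result (Theorems 2 and 3 there) is that the modified algorithms remain no-regret, with the bounds quoted above.

That proof is already elementary, but it is indirect. One telescoping sum shows that the accumulator nearly dominates the regret. A second, carried out for each algorithm, bounds the norm of the accumulator. Each sum treats the reduction round as a special case.

We use the distance argument of online gradient descent (Zinkevich, 2003) and take the regret vector itself, known in hindsight, as the reference point. The squared norm of that vector then appears on both sides of the summed inequality, and rearranging finishes the proof. The tools are classical, and what we add is a shorter route (Table 1).

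- We prove both no-regret bounds at full strength with one telescoping sum (Section 3). The proof needs no bound on the accumulator and no comparison between the accumulator and the regret.
- We recover the extensive-form rate for all non-decreasing weights (Section 4). Two short lemmas replace the five framework theorems of the IRR paper.

Table 1: Steps used to prove the guarantees for IRR-RM+ and IRR-PRM+.

| | IRR paper | This paper |
|---|---|---|
| Regret compared with accumulator | Lemma 1 | not needed |
| Accumulator bounded | Lemmas 2 and 3 | not needed |
| Telescoping sums for the two bounds | three (each bound uses two) | one |
| Reduction round | a case in each lemma | last line only |
| Prediction term | sign cases, Cauchy–Schwarz, AM–GM, reindexing | one entrywise bound |
| Passage to games | Theorems 5–9 | Lemmas 1 and 2 |

## 2 Preliminaries

We write the two algorithms as one recurrence and record the two facts that the proof uses. Throughout, $[\cdot]^+$ is the entrywise positive part and $\|\cdot\|$ is the Euclidean norm.

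In round $t$, a learner plays a distribution $x^t$ on a finite action set $\mathcal A$ and observes a loss vector $\ell^t$. Its *instantaneous regret* is $r^t=\langle x^t,\ell^t\rangle\mathbf 1-\ell^t$, and we assume $\|r^t\|_\infty\le G$. The *reduction round* $\tau$ is the first round with $[r^\tau]^+\ne0$. Set $\kappa=1$ if this round occurs by time $T$, and $\kappa=0$ otherwise.

IRR feeds the learner the *increments* $g^t=r^t$ for $t\ne\tau$ and $g^\tau=s\,r^\tau$, where $s\in(0,1]$. Hence $\|g^t\|_\infty\le G$. The formula for $s$, given in Section 4.1, plays no part in the regret bound. Starting from $R^0=g^0=0$, the *readout* $\theta^t$ and the *accumulator* $R^t$ are

$$\theta^t=[R^{t-1}+\mu\,g^{t-1}]^+,\qquad R^t=[R^{t-1}+g^t]^+. \tag{1}$$

The learner plays $x^t=\theta^t/\|\theta^t\|_1$, or the uniform distribution if $\theta^t=0$. The choice $\mu=0$ is IRR-RM+. The choice $\mu=1$ is IRR-PRM+, including its scaled prediction $s\,r^\tau$ in round $\tau+1$.

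The first fact is

$$\langle\theta^t,g^t\rangle=0. \tag{2}$$

It holds because $\theta^t$ is a multiple of $x^t$, $g^t$ is a multiple of $r^t$, and $\langle x^t,r^t\rangle=0$. The second is that replacing a negative number by zero moves it closer to every nonnegative number:

$$|[u]^+-v|\le|u-v|\qquad(u\in\mathbb R,\ v\ge0). \tag{3}$$

## 3 The hindsight potential

This section contains the whole proof of the main bound: for every action $a$,

$$\sum_{t=1}^T r^t[a]\le\sqrt{KT}+G\kappa,\qquad\text{where }K=(1+2\mu)\,|\mathcal A|\,G^2. \tag{4}$$

**Construction.** By (3) with $v=R^{t-1}[a]$, each entry of $R^{t-1}-\theta^t$ has absolute value at most $\mu G$. For any vector $z\ge0$, we apply (3), then (2), then the entrywise bounds:

$$\begin{aligned}
\|R^t-z\|^2-\|R^{t-1}-z\|^2
&\le\|R^{t-1}+g^t-z\|^2-\|R^{t-1}-z\|^2\\
&=\|g^t\|^2+2\langle R^{t-1}-\theta^t,g^t\rangle-2\langle z,g^t\rangle\\
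&\le K-2\langle z,g^t\rangle .
\end{aligned}\tag{5}$$

Take $z=\big[\sum_{t=1}^T g^t\big]^+$, so that $\sum_t\langle z,g^t\rangle=\|z\|^2$. Summing (5) over $t$ gives

$$\|R^T-z\|^2-\|z\|^2\le KT-2\|z\|^2,$$

and therefore $\|z\|\le\sqrt{KT}$. Finally, $r^t$ and $g^t$ differ only in round $\tau$, and there by at most $G$ per entry. Thus

$$\sum_{t=1}^T r^t[a]\le z[a]+G\kappa\le\sqrt{KT}+G\kappa.\qquad\square$$

**Why this reference point?** The usual potential is the case $z=0$. It contains no information about the regret, so a second argument must connect the two. Our choice puts the regret into the potential from the start. The point $z$ depends on the entire run, which is harmless because (5) holds on every run for all $z\ge0$ at once. Adaptive losses therefore need no separate treatment.

## 4 Theoretical guarantees

We now state the guarantees in the order of the IRR paper: the range of the scale factor, the local regret bounds, and the rate in games. Theorem 2 was proved in Section 3. The other two proofs are in Appendix B.

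### 4.1 Scale and no-regret

Fix $\lambda\in(0,1)$. IRR computes its scale factor as

$$p=\frac{[r^\tau]^+}{\|[r^\tau]^+\|_1},\qquad \sigma=\lambda p+(1-\lambda)x^\tau,\qquad s=\frac{\|[\langle\sigma,\ell^\tau\rangle\mathbf 1-\ell^\tau]^+\|_1}{\|[r^\tau]^+\|_1}, \tag{6}$$

and resets $s$ to $1$ if this ratio is zero.

**Theorem 1** (Theorem 1 of the IRR paper)**.** *The scale factor lies in $(0,1]$.*

**Theorem 2** (No-regret guarantee; Theorems 2 and 3 of the IRR paper)**.** *For any scale $s\in(0,1]$ and any losses, adaptive or not, with $\|r^t\|_\infty\le G$ in every round,*

$$\max_a\sum_{t=1}^T r^t[a]\le
\begin{cases}
G\sqrt{|\mathcal A|T}+G\kappa&\text{for IRR-RM+},\\[2pt]
\sqrt3\,G\sqrt{|\mathcal A|T}+G\kappa&\text{for IRR-PRM+}.
\end{cases}$$

These are the cases $\mu=0$ and $\mu=1$ of (4).

### 4.2 The rate in games

Consider a finite two-player zero-sum game with perfect recall, written in sequence form as $\min_{\dot x\in\mathcal X}\max_{\dot y\in\mathcal Y}\dot x^\top A\dot y$. The *exploitability* of a profile is

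$$e(\dot x,\dot y)=\tfrac12\max_{q_1\in\mathcal X,\;q_2\in\mathcal Y}\big(\dot x^\top Aq_2-q_1^\top A\dot y\big).$$

Let $\mathcal I$ be the set of information sets of both players, each with at most $n$ actions. At every $j\in\mathcal I$, run (1) on the counterfactual losses of the current profile $(\dot x^t,\dot y^t)$, defined in Appendix A. Let $G$ bound the entries of all local instantaneous regrets in absolute value. The payoff range is one such bound.

**Corollary 1** (Corollary 1 of the IRR paper, with explicit constants)**.** *Let $0\le w_1\le\dots\le w_T$ with $W_T=\sum_t w_t>0$. The $w$-weighted average $(\bar x,\bar y)$ of the sequence-form iterates satisfies*

$$e(\bar x,\bar y)\le\frac{w_T}{2W_T}\,G\,|\mathcal I|\Big(\sqrt{(1+2\mu)\,nT}+1\Big).$$

*If $w_t=t^\gamma$ with $\gamma\ge0$, this is $O\big((\gamma+1)\,G\,|\mathcal I|\,(\sqrt n+1)/\sqrt T\big)$.*

As in the IRR paper's proof, both players receive feedback from the same profile, so the corollary concerns simultaneous updates. Nguyen et al. (2026) report that convergence under alternating updates is open even for unmodified PRM+.

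## 5 Related work

The proof draws on three lines of work: accumulator potentials, gradient descent on the orthant, and regret decompositions.

**Accumulator potentials.** The quadratic potential and the orthogonality (2) go back to Blackwell (1956) and Hart & Mas-Colell (2000). The two-stage analysis of RM+ appears in Tammelin et al. (2015). The IRR paper extends it and gives the only earlier proof of Theorem 2 that we know. Paying for the gap between readout and accumulator through a cross term is an idea from approximate regret matching (Waugh et al., 2015; D'Orazio et al., 2019). Lemma 3 of the IRR paper obtains its constant $\sqrt3$ from the same cross term. We keep that idea and remove the two-stage structure around it.

**Approachability and mirror descent.** The first line of (5) is the projection step of Zinkevich (2003). Our choice of $z$ is an instance of the cone duality used by Abernethy et al. (2011). Farina et al. (2021) identified RM+ and PRM+ with mirror descent on the orthant. Their regret proof combines a predictive mirror descent theorem, a reduction to approachability, and an optimization over step sizes. It yields $\sqrt2\,(\sum_t\|r^t-m^t\|^2)^{1/2}$ for predictions $m^t$, and Meng et al. (2025) remove the factor $\sqrt2$. These bounds are better than (4) when predictions are accurate. In the worst case they give leading constants $2\sqrt2$ and $2$, so they do not imply Theorem 2. Flaspohler et al. (2021) prove bounds that are robust to poor predictions, for unclipped and single-step algorithms that differ from PRM+.

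**Regret decomposition and averaging.** Lemma 1 is a known identity. It is the one-round form of the decompositions of Zinkevich et al. (2007) and Farina et al. (2019); see also Zhang et al. (2025, Section 6). We verify it directly for completeness. Averaging with non-decreasing weights follows Brown & Sandholm (2019).

## 6 Conclusion

The no-regret guarantee for IRR follows from one sum of squared distances to the final positive regret vector. The argument treats RM+ and PRM+ together and keeps the original constants. Scaling the reference point by the averaging weights extends it to the rate in extensive-form games.

## AI use statement

A language model produced this paper, including its proofs. The proofs have not been checked in a proof assistant.

## Appendix

Theorem 2 depends on neither appendix.

- Appendix A defines counterfactual losses and relates local regrets to regret in the game.
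- Appendix B proves Theorem 1 and Corollary 1.

## A CFR derivation

**Notation.** Fix a player and a round. The player's *sequences* are the empty sequence $\varnothing$ and the pairs $ja$, where $j$ is one of the player's information sets and $a$ is an action at $j$. By perfect recall, each $j$ has a unique parent sequence $\rho(j)$. A sequence-form strategy is a vector $q\ge0$ with

$$q[\varnothing]=1,\qquad\sum_a q[ja]=q[\rho(j)]\quad\text{for all }j. \tag{7}$$

In particular, $\sum_aq[ja]\le1$. The local strategies $x_j$ induce the sequence-form strategy $\dot x$ given by $\dot x[ja]=\dot x[\rho(j)]\,x_j[a]$.

Let $L$ be the player's loss vector on sequences. In round $t$ it is $A\dot y^t$ for the minimizer and $-A^\top\dot x^t$ for the maximizer. The *counterfactual losses* $\ell_j$ are given by the usual bottom-up recursion over sequences $\xi$:

$$V[\xi]=L[\xi]+\sum_{j:\,\rho(j)=\xi}\langle x_j,\ell_j\rangle,\qquad\ell_j[a]=V[ja]. \tag{8}$$

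The local regret is $r_j=\langle x_j,\ell_j\rangle\mathbf 1-\ell_j$. Unrolling (8) shows that $\ell_j[a]$ is the expected loss after playing $a$ at $j$, multiplied by the probability that chance and the opponent lead to $j$. This probability does not depend on $a$, so $\|r_j\|_\infty$ is at most the payoff range.

**Lemma 1** (Regret identity)**.** *For every sequence-form strategy $q$,*

$$\langle\dot x-q,L\rangle=\sum_{j,a}q[ja]\,r_j[a].$$

*Proof.* By (7) and then (8),

$$\begin{aligned}
\sum_{j,a}q[ja]\,r_j[a]
&=\sum_jq[\rho(j)]\,\langle x_j,\ell_j\rangle-\sum_{j,a}q[ja]\,V[ja]\\
&=\langle q,V-L\rangle-\big(\langle q,V\rangle-V[\varnothing]\big)
=V[\varnothing]-\langle q,L\rangle .
\end{aligned}$$

For $q=\dot x$, the left side is $\sum_j\dot x[\rho(j)]\langle x_j,r_j\rangle=0$. Hence $V[\varnothing]=\langle\dot x,L\rangle$. □

## B Omitted proofs

**Range of the scale factor (Theorem 1).**

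*Proof.* Drop the superscript $\tau$. Since $\sigma$ is a distribution,

$$\langle\sigma,\ell\rangle\mathbf 1-\ell=r-\langle\sigma,r\rangle\mathbf 1.$$

We have $\langle\sigma,r\rangle=\lambda\langle p,r\rangle\ge0$, because $\langle x,r\rangle=0$ and $p$ is supported where $r$ is positive. So the numerator of $s$ in (6) is at most its denominator. The reset rule excludes $s=0$. □

**Rate in games (Corollary 1).** We first add weights to the sum of Section 3.

**Lemma 2** (Weighted local bound)**.** *In the setting of Section 2, let $0\le w_1\le\dots\le w_T$ with $w_T>0$. For every action $a$,*

$$\sum_{t=1}^Tw_t\,r^t[a]\le w_T\big(\sqrt{KT}+G\kappa\big).$$

*Proof.* Rescale the weights so that $w_T=1$, and put $w_0=0$. Let $z=[\sum_tw_tg^t]^+$ and

$$\Psi_t=\|R^t-w_tz\|^2-\|w_tz\|^2=\|R^t\|^2-2w_t\langle z,R^t\rangle .$$

Apply (5) at the point $w_tz$, then use $w_t\ge w_{t-1}$ and $\langle z,R^{t-1}\rangle\ge0$:

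$$\Psi_t\le\|R^{t-1}\|^2-2w_t\langle z,R^{t-1}\rangle+K-2w_t\langle z,g^t\rangle\le\Psi_{t-1}+K-2w_t\langle z,g^t\rangle .$$

Since $\Psi_0=0$ and $\Psi_T\ge-\|z\|^2$, summing gives $-\|z\|^2\le KT-2\|z\|^2$. As $w_\tau\le1$, we obtain $\sum_tw_tr^t[a]\le z[a]+G\kappa\le\sqrt{KT}+G\kappa$. □

*Proof of Corollary 1.* Let $q_1,q_2$ attain the maximum in $e(\bar x,\bar y)$. Write $q[ja]$ for $q_1[ja]$ or $q_2[ja]$, according to which player owns $j$. Bilinearity and Lemma 1 give

$$\begin{aligned}
2W_T\,e(\bar x,\bar y)
&=\sum_tw_t\Big(\langle\dot x^t-q_1,A\dot y^t\rangle+\langle\dot y^t-q_2,-A^\top\dot x^t\rangle\Big)\\
&=\sum_{j\in\mathcal I}\sum_aq[ja]\sum_tw_t\,r_j^t[a]\\
&\le|\mathcal I|\,w_T\,G\Big(\sqrt{(1+2\mu)\,nT}+1\Big).
\end{aligned}$$

The last step uses Lemma 2 at each $j$, together with $q\ge0$ and $\sum_aq[ja]\le1$. For $w_t=t^\gamma$, we have $W_T\ge\int_0^Tu^\gamma\,du=T^{\gamma+1}/(\gamma+1)$. Hence $w_T/W_T\le(\gamma+1)/T$, which gives the stated rate. □
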